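# Tight Memory–Regret Trade-offs for Linear Bandits via Cluster Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear bandits with a fixed, known set of $N$ arms in $\mathbb R^d$ when the learner keeps only $M$ bits between rounds. Cluster sketching splits the arms into low-rank clusters and pays in regret for the number of clusters. We show that, in the worst case, no learner with sublinear memory does better.

First, $\widetilde O(l)$ bits suffice for regret $\widetilde O(\sqrt{lN^l_{\mathcal A}T})$, where $N^l_{\mathcal A}$ is the number of rank-$l$ clusters. Second, for $d^{1+\delta}\le N\le d^2$ we construct one arm set on which this bound is optimal at every memory size up to $d^{1-\delta}$. Its minimax regret is $\sqrt{T\min\{N,d^2/M\}}$, up to $d^{o(1)}$ and logarithmic factors. The same trade-off governs the one-bit problem of testing whether any arm exceeds a threshold. Third, if the mean rewards may drift by $\sqrt{N/T}$, the trade-off is all-or-nothing for every polynomial $N$. With $\widetilde O(d)$ bits the regret is $\widetilde O(\sqrt{dT})$. With $d^{1-\delta}$ bits it is $\widetilde\Theta(\sqrt{NT})$, the rate obtained by discarding the features.

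## 1 Introduction

A linear bandit with $N$ arms in $\mathbb R^d$ can be learned with regret $\widetilde O(\sqrt{dT})$ [1], while UCB1 [2], which ignores the features, pays $\widetilde O(\sqrt{NT})$. Sketching methods try to keep the benefit of the features while compressing the learner's statistics.

Yang, Xie and Lian [3] recently proposed CS-LB. It partitions a fixed arm set into $N^l_{\mathcal A}$ clusters of rank at most $l$ and learns each cluster separately. Nothing is lost inside a cluster, but no estimate is shared between clusters. The regret bound $\widetilde O(l\sqrt{N^l_{\mathcal A}T})$ can therefore be as large as $\sqrt{lNT}$.

Is this dependence on $N$ a weakness of clustering, or the true cost of a small state? The arm set is known, so it can be preprocessed at will, and only what is learned from rewards has to be stored. A lower bound is difficult because the learner may measure any arm again whenever it likes, so nothing it forgets is lost for good. We show that the cost is real. Our contributions are as follows.

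- **One Sketch and One Sentinel.** On every arm set, $\widetilde O(l)$ bits suffice for regret $\widetilde O(\sqrt{lN^l_{\mathcal A}T})$ (Theorem 5.1).
- **A Complete Trade-off Curve.** On a family of arm sets built from lines in a finite plane, this bound is optimal among all learners, simultaneously for all $M\le d^{1-\delta}$ (Theorem 5.2). In particular, the worst-case minimax regret is that of UCB1 when $N\le d^2/M$.
- **A Quadratic Trade-off for a Decision Problem.** On an explicit arm set, comparing the best mean with a threshold to accuracy $\epsilon$ takes $d^{2\pm o(1)}/(M\epsilon^2)$ adaptive pulls (Corollary 5.3).
- **All-or-Nothing for Every Polynomial $N$.** Under a drift that vanishes as $T\to\infty$, features are worthless in the worst case to a learner with $d^{1-\delta}$ bits (Theorem 5.4). No bound $\mathrm{poly}(d)\,N^{1/2-c}\sqrt T$ with $c>0$ is possible.

## 2 Related Work

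**Linear and Sketching Bandits.** OFUL [4] has regret $\widetilde O(d\sqrt T)$. For finite arm sets, phased elimination [1] and exponential weights [5] achieve $\widetilde O(\sqrt{dT})$. SOFUL [6], CBSCFD [7] and DBSLinUCB [8] compress the covariance matrix, and their guarantees or costs depend on its spectrum. The rank-$l$ clusters and the sentinel come from [3].

**Learning with Bounded Memory.** Unstructured stochastic bandits need only $O(1)$ words [9, 10]. Lower bounds for them restrict a further resource, such as passes [10] or batches [11]. The lower bounds for experts [12], parity [13] and regression [14] concern streams that the learner does not choose. Those for convex optimization [15, 16] allow chosen queries, but the queries and the output are $d$-dimensional vectors.

Our learner has adaptive random access to its input and may output a single bit. With exact access, a polynomial time–space lower bound for an explicit decision problem is a long-standing open problem [17, 18]. We do not resolve it, since our proofs need the observation noise or the drift.

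**Techniques.** We use Talagrand's transport inequality [19], conical juntas [20] and the argument behind Chang's lemma [21]. Lemma A.4 is in the spirit of martingale bounds on the Fourier growth of decision trees [22]. The principle that noise helps against small-space tests appears in [23]. Our drift combines the multi-scale adversary of [24] with the tree of Laplace variables of [25]. The clusters in Theorem 5.2 are tiles of the kind used in I/O complexity [26].

## 3 Problem Setting

### 3.1 Notation and Definition

Let $[n]=\{1,\dots,n\}$, and let $\mathbf 1_W$ be the indicator vector of a set $W$. The letter $C$ denotes a constant that may change between lines. The notation $\widetilde O$ hides powers of $\ln(dNT)$, and in the lower-bound proofs only powers of $\ln d$. Constants and these powers may depend on the fixed exponents $a$ and $\delta$ below, and $d$ is sufficiently large.

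### 3.2 Stochastic Linear Bandits

The learner knows the horizon $T$ and a set $\mathcal A\subset\mathbb R^d$ of $N$ arms. In round $t$ it pulls $x_t\in\mathcal A$ and observes $y_t=\langle x_t,\theta_t\rangle+\eta_t$.

**Assumption 3.1.** The $\eta_t$ are independent standard Gaussians. All arms and parameters have Euclidean norm at most $1$.

**Assumption 3.2.** The sequence $(\theta_t)$ is fixed in advance and has *drift* at most $\Delta$: $|\langle x,\theta_t-\theta_{t'}\rangle|\le\Delta$ for all $x\in\mathcal A$ and all $t,t'$.

The case $\Delta=0$ is the usual stochastic linear bandit, as studied in [3]. The regret is
$$\mathrm{Regret}(T)=\max_{x\in\mathcal A}\ \mathbb E\sum_{t=1}^T\langle x-x_t,\theta_t\rangle .$$
We write $\mu_x=\langle x,\theta_1\rangle$ and $\mu^*=\max_x\mu_x$.

### 3.3 Memory Efficiency

An *$M$-bit learner* has a state $m_t\in\{0,1\}^M$. It chooses $x_t$ as a function of $m_{t-1}$, and $m_t$ as a function of $(m_{t-1},y_t)$. These measurable functions may depend arbitrarily on $\mathcal A$, $T$, $\Delta$, $t$ and an unlimited random string. Preprocessing, computation, the clock and randomness are thus free.

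Let $\mathcal R_M(\mathcal A,T,\Delta)$ be the smallest worst-case regret of an $M$-bit learner.

### 3.4 Clusters

Let $N^l_{\mathcal A}$ be the least number of parts in a partition of $\mathcal A$ into sets of rank at most $l$, where $l\le N$. Then $N^l_{\mathcal A}\le\lceil N/l\rceil$. Our upper bound also holds for any other partition, such as the greedy one of [3], with its own number of parts.

## 4 Algorithm

### 4.1 Limitations of Existing Approaches

**OFUL, phased elimination and covariance sketches** store at least one $d$-dimensional vector. **CS-LB** updates one small sketch per round, but retains a sketch and a sentinel for every cluster. **Constant-space algorithms** [9, 10] make no use of the features.

### 4.2 Single-Sentinel Cluster Elimination

We combine the clusters of [3], elimination with optimal designs [1], and the repeated scans of [9, 10].

**Cluster Sketch.** Let $\mathcal C$ have rank at most $l$. By the Kiefer–Wolfowitz theorem [1, Theorem 21.1], there are a distribution $\pi$ on $\mathcal C$ and linear coordinates $x\mapsto\bar x$ on its span such that $\mathbb E_\pi\bar x\bar x^\top=I$ and $\|\bar x\|^2\le l$ on $\mathcal C$.

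> **Algorithm 1:** $\mathrm{Estimate}(\mathcal C,\epsilon)$
> 1. Set $u=0$ and $n=\lceil Cl\epsilon^{-2}\ln(NT)\rceil$.
> 2. For $n$ rounds, pull $x_t\sim\pi$ and add $y_t\bar x_t/n$ to $u$.
> 3. Return $u$, which defines $\hat\mu_x=\langle\bar x,u\rangle$ for $x\in\mathcal C$.

Entries of $u$ are rounded to multiples of $(NT)^{-3}$ and clipped at $\pm(NT)^3$.

**Lemma 4.1.** If $\max\{3\Delta,T^{-1/2}\}\le\epsilon\le1$, then with probability at least $1-T^{-2}$ we have $|\hat\mu_x-\mu_x|\le\epsilon$ for all $x\in\mathcal C$.

**Single Sentinel.** One number $U_j$ estimates $\mu^*$ and serves all clusters. Let $J$ be the largest integer with
$$2^{-J}\ge\max\Big\{3\Delta,\ \sqrt{lN^l_{\mathcal A}\ln(NT)/T}\Big\}.$$
If $J<1$, play arbitrarily.

> **Algorithm 2:** Single-Sentinel Cluster Elimination
> 1. Set $U_0=0$. For $j=1,\dots,J$:
>    - For each cluster $\mathcal C$ in turn:
>      - Set $\mathcal C_1=\mathcal C$.
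>      - For $k=1,\dots,j$, while $\mathcal C_k\ne\emptyset$, run $\mathrm{Estimate}(\mathcal C_k,2^{-k})$ and set $\mathcal C_{k+1}=\{x\in\mathcal C_k:\hat\mu_x\ge U_{j-1}-3\cdot2^{-k}\}$.
>      - Erase the sketches of $\mathcal C$.
>    - Let $U_j$ be the largest estimate seen with $k=j$, kept as a running maximum.
> 2. Pull the arm that attained $U_J$ until round $T$.

## 5 Theoretical Results

### 5.1 Regret Analysis

**Theorem 5.1.** For every arm set and every $l$, Algorithm 2 uses $O(l\ln^2(NT))$ bits and satisfies
$$\mathrm{Regret}(T)\le C\sqrt{lN^l_{\mathcal A}\,T\ln(NT)}+C\Delta T .$$

For $\Delta=0$ this improves the bound of [3] by a factor $\sqrt l$, while storing the statistics of only one cluster.

### 5.2 Memory Analysis

Our main results are matching lower bounds. The first concerns the stationary model.

**Theorem 5.2.** Fix $\delta\in(0,1)$ and let $d^{1+\delta}\le N\le d^2$. There is a set $\mathcal A$ of at most $N$ arms with the following properties.

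1. For every $l\le d$, we have $lN^l_{\mathcal A}\le C\ln^2d\cdot\min\{N,d^2/l\}$.
2. For every $1\le M\le d^{1-\delta}$ and $T\ge Nd^2$,
$$\mathcal R_M(\mathcal A,T,0)\ \ge\ e^{-C\sqrt{\ln d\,\ln\ln d}}\ \sqrt{T\min\{N,\ d^2/M\}} .$$

For $N=d^2$ the arm set is explicit.

By Part 1 and Theorem 5.1, Part 2 is tight up to $d^{o(1)}$ and logarithmic factors whenever $M\ge C\ln^2(NT)$. On this arm set the first $d^2/N$ bits bring essentially no improvement over UCB1. After that the regret falls as $M^{-1/2}$, and clustering is optimal along the whole curve.

The difficulty remains when exploration is free and the output is one bit.

**Corollary 5.3.** Take $\mathcal A$ and $M$ as in Theorem 5.2, with $\Delta=0$ and $0<\epsilon\le1/d$. An $M$-bit learner that distinguishes $\mu^*\le5\epsilon/4$ from $\mu^*\ge7\epsilon/4$ with probability $2/3$ needs $d^{-o(1)}\min\{N,d^2/M\}/\epsilon^2$ pulls.

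Running Algorithm 1 on each cluster matches this bound. With $\widetilde O(d)$ bits, $\widetilde O(d/\epsilon^2)$ pulls suffice.

The second lower bound removes the ceiling $d^2/M$.

**Theorem 5.4.** Fix $\delta\in(0,1)$ and $a\ge1$, and let $d\le N\le d^a$. There is a set $\mathcal A$ of $N$ arms such that, for all $M\le d^{1-\delta}$ and $T\ge Nd^2$,
$$\mathcal R_M\big(\mathcal A,T,\sqrt{N/T}\big)\ \ge\ \sqrt{NT}\,/\,(\ln d)^{C}.$$
In the hard instances the optimal arm is the same in every round.

Theorem 5.1 with $l=1$ matches this bound using $O(\ln^2(NT))$ bits.

Drift alone does not cause the loss. Exponential weights with design-based exploration has regret $O(\sqrt{dT\ln N})$ against every oblivious sequence of bounded linear rewards [5; 1, Theorem 27.1]. Our noise can be treated as one more coordinate of $\theta_t$, of size $O(\sqrt{\ln T})$ with high probability. The state of that algorithm is one vector of cumulative estimates, needed to inverse-polynomial precision. So $\widetilde O(d)$ bits give regret $\widetilde O(\sqrt{dT})$ for every $\Delta$.

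**Proof Idea.** Each arm is a normalized sum of $s$ coordinates. We raise all coordinates of one arm $S$ by an amount hidden in the prior. The law of the state is a function on the cube $\{0,1\}^S$ whose vertices record which coordinates are raised. Vertices near $0$ look like the prior, and the planted instance is the far vertex $\mathbf 1$.

Near $0$, noise and small memory force this function to be close to a low-degree polynomial. A short stretch of time raises the degree only slightly. Low degree lets us carry the approximation from $0$ to $\mathbf 1$, one stretch at a time. The main work is to make the errors summable. We use a hierarchy of nonnegative approximations for Theorem 5.2 and a martingale potential for Theorem 5.4. The proofs are in the Appendix.

## 6 Conclusion

With sublinear memory, the cluster count of [3] is a real cost. It gives the whole memory–regret curve on the arm sets of Theorem 5.2, and the worst-case rate for every polynomial $N$ under vanishing drift.

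The results have limits. The lower bounds concern particular arm sets, and some other sets are easier than their cluster count suggests. They do not constrain learners with $d$ or more bits, which include CS-LB as stated. Finally, for $\Delta=0$ and $N>d^2/M$ we only place the worst-case regret between roughly $d\sqrt{T/M}$ and $\sqrt{NT}$. Informally, beyond that point a learner can afford to round $\theta$ consistently and treat it as an exact input. We therefore expect further progress there to meet the open problem of [17, 18].

## A Supplementary Proof

### A.1 Notation in Proof

Both lower bounds use arms $x_S=\mathbf 1_S/\sqrt s$, where $S$ ranges over a family $\mathcal H$ of $s$-subsets of $[d]$. The parameter is written $\sigma\phi$ for a scale $\sigma>0$. Instances are drawn from a prior, so we may fix the learner's random string.

A *read* of coordinate $i$ returns $\sigma\phi_i+\xi$, with a fresh $\xi\sim N(0,1)$. The reward of $x_S$ has the law of the sum of one read of each $i\in S$, divided by $\sqrt s$. We therefore regard each round as $s$ consecutive reads.

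Each read has *weight* $\sigma^2$. A *window* is an interval of rounds, and its weight is the total weight of its reads. Within a window, $n_i$ is the weight spent on coordinate $i$, and $\Xi_i$ is $\sigma$ times the sum of the noises in those reads. The log-likelihood ratio for raising $\phi_i$ by $1$ is $\Xi_i-n_i/2$.

### A.2 Technical Lemmas

**Lemma A.1.** Consider at most $3d$ sums $\sum_ta_t\xi_t$. In each, for some filtration, $a_t$ is predictable, $\xi_t$ is conditionally $N(0,1)$, and $v=\sum_ta_t^2\le n$. There is a random $\Gamma\ge1$ with $\mathbb E\Gamma^2\le C\ln^2d$ such that every partial sum of each of them has square at most $\Gamma(v+n/d)$.

*Proof.* Apply Theorem 1 of [4] in dimension one with regularizer $n/d$. With probability $1-e^{-y}$, all partial sums of one sum have square at most $(v+n/d)(\ln(1+d)+2y)$. Take a union bound and integrate. ∎

**Lemma A.2.** Let $\xi_1,\dots,\xi_k$ be independent $N(0,1)$, and let $o$ be a function of them taking at most $K$ values. There are variables $\tilde\xi_t$, each a function of $(o,\xi_{\le t})$ and distributed as $N(0,1)$ given $(o,\xi_{<t})$, with $\mathbb E\sum_t(\xi_t-\tilde\xi_t)^2\le2\ln K$.

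*Proof.* Map the law of $\xi_t$ given $(o,\xi_{<t})$ monotonically to $N(0,1)$. By Talagrand's inequality [19], the mean squared displacement is at most twice the relative entropy of that law with respect to $N(0,1)$. By the chain rule, the expected relative entropies sum to the entropy of $o$. ∎

### A.3 Proof of Lemma 4.1 and Theorem 5.1

The terms $\langle\bar x,\bar x_t\rangle y_t$ are independent, with means $\langle x,\theta_t\rangle$. For $p\ge2$ their $p$-th absolute moments are at most $l^{p-1}\mathbb E(1+|\eta_t|)^p$. Bernstein's inequality and a union bound over arms make the sampling error at most $\epsilon/3$. Drift and rounding each add at most $\epsilon/3$, and clipping has negligible probability. This proves Lemma 4.1.

Theorem 5.1 is trivial if $J<1$. Otherwise all estimates are accurate with probability at least $1-1/T$, and we argue on this event.

Assume $|U_{j-1}-\mu^*|\le2^{-(j-1)}$, which holds for $j=1$. For $k\le j$, the best arm passes the test at level $k$, and every arm that passes has gap at most $6\cdot2^{-k}$. Hence $|U_j-\mu^*|\le2^{-j}$, and all arms of $\mathcal C_k$ have gap at most $12\cdot2^{-k}$. Measured in the means $\mu_x$, exploration costs at most
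$$\sum_{j\le J}N^l_{\mathcal A}\sum_{k\le j}Cl\,2^k\ln(NT)\le ClN^l_{\mathcal A}2^J\ln(NT).$$
The final arm costs at most $2\cdot2^{-J}T$, and drift adds at most $2\Delta T$. The choice of $J$ gives the regret bound.

The state holds at most $J$ sketches, two sentinel values, an arm index and counters. The sets $\mathcal C_k$ can be recomputed from these. ∎

### A.4 Proof of Theorem 5.2 and Corollary 5.3

#### Step 1: the arm set

Let $s=\lceil C\ln d\rceil$, and let $q\in[d/2s,d/s]$ be prime. Identify $[s]\times\mathbb Z_q$ with a subset of $[d]$. The $q^2$ *lines* are the sets $\{(i,u+iv):i\in[s]\}$ with $u,v\in\mathbb Z_q$. Two lines share at most one point.

Replace $N$ by $\min\{N,q^2\}$, which loses a factor of at most $4s^2$. Let $\mathcal H$ be a uniformly random set of $N$ lines. If originally $N=d^2$, it consists of all lines.

For Part 1, the bound $lN^l_{\mathcal A}\le2N$ always holds, and it suffices when $l<2s^2$. For larger $l$, restrict $u$ and $v$ to intervals of length $\lfloor l/2s^2\rfloor$. The resulting lines cover at most $l$ coordinates and so form a cluster. At most $64s^2d^2/l^2$ such clusters cover all lines. This proves Part 1.

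Let $E$ be the set of pairs contained in a member of $\mathcal H$. Put
$$Q(w)=\sum_{\{i,j\}\in E}w_iw_j,\qquad\gamma=Cs^4N/d^2 .$$

**Lemma A.3.** $\mathcal H$ can be chosen so that $Q(w)\le\gamma\,(h\|w\|_\infty+\|w\|_1)^2$ for all $w\ge0$ and all $h\ge d^2/N$.

*Proof.* At most $|W|^2$ lines meet a set $W$ twice, and each contributes at most $s^2$ pairs. By the Chernoff bound and a union bound, with positive probability
$$Q(\mathbf 1_W)\le Cs^2\big(|W|\ln d+|W|^2N/q^2\big)\quad\text{for all }W .$$
Scale $w$ so that $\|w\|_\infty=1$, and put each $i$ in $W$ independently with probability $w_i$. Then $Q(w)=\mathbb EQ(\mathbf 1_W)$. Finally, $\mathbb E|W|^2\le(h+\|w\|_1)^2$ and $\mathbb E|W|\le(h+\|w\|_1)^2N/d^2$. ∎

From now on $h=\max\{M,\lceil d^2/N\rceil\}$. Thus $h=O(d^{1-\delta})$ and $\gamma h\ge1$. A window is *short* if its weight is at most $h$.

#### Step 2: few pairs of coordinates interact

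Consider a window of weight at most $n$, where $n\ge h$, started in state $m$. Its *outcome* is $o=(m',H)$, where $m'$ is the final state and $H=\{i:n_i>n/h\}$. Since $|H|<h$, there are at most $2^h(d+1)^h$ outcomes.

The probability $p_o(\phi)$ of an outcome is smooth in $\phi$, and is either positive everywhere or identically zero. We discard outcomes of the second kind. Define
$$c_S(m,\phi)=\Pr\nolimits_\phi(|S\cap H|\ge2)+\sum_o\sum_{\{i,j\}\subset S\setminus H}\Big(|\partial_i\partial_jp_o|+\frac{|\partial_ip_o\,\partial_jp_o|}{p_o}\Big).$$
For a short window, let $Z_i=\min\{1,n_i+\max|\Xi_i|\}$, where the maximum is over time. Define
$$b_S(m,\phi)=\mathbb E_\phi\sum_{\{i,j\}\subset S}Z_i^2Z_j^2 .$$

**Lemma A.4.** For every $m$ and $\phi$, we have $\sum_Sc_S\le C\gamma hn\ln d$ and $\sum_Sb_S\le C\gamma h^2\ln^2d$.

*Proof.* In a short window, Lemma A.1 gives $\sum_iZ_i^2\le6\Gamma h$. Lemma A.3 applied to $(Z_i^2)$ then gives the second bound. The first terms of the $c_S$ sum to at most $\mathbb EQ(\mathbf 1_H)\le4\gamma h^2$.

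Differentiating the density of the reads gives
$$\partial_ip_o=\mathbb E[1_o\Xi_i],\qquad\partial_i\partial_jp_o=\mathbb E[1_o\Xi_i\Xi_j]\quad(i\ne j).$$
Let $A=A(o)$ be the symmetric matrix with entries $\operatorname{sign}(\partial_i\partial_jp_o)$ on the pairs of $E$ disjoint from $H$, and zero elsewhere. The second-derivative terms sum to $\frac12\mathbb E[\Xi^\top A\Xi]$.

Apply Lemma A.2. Define $\tilde\Xi$ from $\tilde\xi$, using the same sequence of read coordinates. Put $\upsilon=\Xi-\tilde\Xi$ and $\kappa=\sum_t(\xi_t-\tilde\xi_t)^2$, so that $\mathbb E\kappa\le Ch\ln d$.

In the filtration that reveals $o$ at the start, $A$ is fixed and $\tilde\Xi$ is a martingale that moves one coordinate at a time. Hence $\mathbb E[\tilde\Xi\mid o]=0$ and $\mathbb E[\tilde\Xi^\top A\tilde\Xi]=0$. It remains to bound $\upsilon^\top A\upsilon$ and $\upsilon^\top A\tilde\Xi$.

Take $\Gamma$ from Lemma A.1 for the sums $\Xi_i$, $\tilde\Xi_i$ and $(A\tilde\Xi)_i$. Set
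$$w_i=(n_i+n/d)\,1\{i\notin H\},\qquad k_i=\upsilon_i^2/(n_i+n/d).$$
Then $\|w\|_\infty\le2n/h$ and $\|w\|_1\le2n$, so $Q(w)\le16\gamma n^2$. Also $\|k\|_\infty\le4\Gamma$, and $\|k\|_1\le\kappa$ by Cauchy–Schwarz. Therefore
$$\tfrac12|\upsilon^\top A\upsilon|\le\sum_{\{i,j\}\in E}\sqrt{w_ik_iw_jk_j}\le\sqrt{Q(w)Q(k)}\le4\gamma n(4h\Gamma+\kappa).\tag{1}$$
Moreover $(A\tilde\Xi)_i^2\le\Gamma\sum_j|A_{ij}|w_j$, so
$$|\upsilon^\top A\tilde\Xi|\le\sum_i\sqrt{k_iw_i}\,|(A\tilde\Xi)_i|\le\sqrt{2\kappa\Gamma Q(w)} .$$
Since $\gamma h\ge1$, both bounds have expectation at most $C\gamma hn\ln d$.

Finally, for $i\notin H$,
$$|\partial_ip_o|/p_o=|\mathbb E[\upsilon_i\mid o]|\le\sqrt{\mathbb E[w_i\mid o]\,\mathbb E[k_i\mid o]} .$$
So the product terms are bounded as in (1), with $w$ and $k$ replaced by their conditional means. ∎

#### Step 3: local approximations

Fix $S$, $\phi$ and an integer $L\ge1$, and put $R=2L+3$. View $z\in[0,1]^S$ as a vector of $\mathbb R^d$. Let $K_I(z)$ be the transition matrix of the state over the window $I$ under $\phi+z$.

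Let $X$ be the set of $z$ with at most $R$ nonzero coordinates and at most two non-integer coordinates. Let $V=X\cap\{0,1\}^S$. Let $\nu$ be counting measure on $V$ plus area measure on each two-dimensional face of the cube that lies in $X$. Then $\nu(X)=s^{O(L)}$.

A partial assignment $\rho$ fixes $|\rho|$ coordinates to values in $\{0,1\}$, and $[\rho](z)$ indicates that $z$ agrees with it. A *conical junta of degree $k$* is a function $G=\sum_{|\rho|\le k}w_\rho[\rho]$, where the $w_\rho$ are nonnegative row vectors indexed by states. On $\{0,1\}^S$ it is a polynomial of degree at most $k$. Write
$$\langle G,c\rangle=\int_X\sum_mG_m(z)\,c_S(m,\phi+z)\,d\nu(z),$$
and define $\langle G,b\rangle$ likewise.

**Lemma A.5.** Let $G$ be a conical junta of degree $k\le R-3$, and let $I$ be a window. There is a conical junta $G'$ of degree $k+2$ such that $G'\le GK_I$ entrywise on $X$ and
$$\max_V\|GK_I-G'\|_1\le Cs^3\langle G,c\rangle .$$

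*Proof.* By linearity, assume that $G$ is $[\rho]$ times a point mass at one state. We approximate each $p_o$ from below and then sum over $H$.

Outcomes with $|S\cap H|\ge2$ are approximated by $0$, and the first term of $c_S$ pays for them. If $S\cap H$ is one coordinate not fixed by $\rho$, treat its two values in $\{0,1\}$ separately. So we may assume that $\rho$ fixes $S\cap H$ and that $|\rho|\le k+1$.

Let $f(z)=p_o(\phi+z)$. Let $\alpha$ be the $\nu$-integral, over the points that agree with $\rho$, of the terms of $c_S$ belonging to $o$. Let $z^0$ extend $\rho$ by zeros, and put $f_0=f(z^0)$. Summing over the free coordinates, define
$$\bar f(z)=f_0+\sum_i\big(f(z^0+z_ie_i)-f_0\big).$$

Take $z\in X$ agreeing with $\rho$. Order its nonzero free coordinates with the non-integer ones last. By telescoping, $f(z)-\bar f(z)$ is the sum over $i<j$ of the mixed difference of $f$ in directions $z_ie_i$ and $z_je_j$ at the vertex $z^0+\sum_{i'<i}z_{i'}e_{i'}$. These rectangles lie in distinct faces inside $X$. Hence $|f-\bar f|\le\alpha$.

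Let $\omega_i$ be the oscillation of $f$ on the segment $z^0+[0,1]e_i$. Relabel so that $\omega_1\ge\omega_2\ge\cdots$.

*Case $\omega_1\le f_0/s$.* Subtracting from each one-variable term its minimum gives $\bar f=a_0+\sum_ia_i(z_i)$, with $a_i\ge0$ and $a_0\ge f_0-s\omega_1\ge0$.

*Case $\omega_1>f_0/s$.* We claim that $\omega_2\le Cs\alpha$. This is clear if $\alpha\ge\omega_1$. Otherwise, on the face at $z^0$ spanned by $e_1$ and $e_2$,
$$f\le f_{\max}:=(s+3)\omega_1,\qquad|f^2-\bar f^2|\le3f_{\max}\alpha .$$
Take the rectangle in this face whose sides join the minimizer and the maximizer on each segment. On it, the mixed difference of $\bar f^2$ is $\pm2\omega_1\omega_2$. The mixed difference of $f^2$ is the integral of $2f\partial_1\partial_2f+2\partial_1f\partial_2f$, so it is at most $2f_{\max}\alpha$ in absolute value. Thus $2\omega_1\omega_2\le14f_{\max}\alpha$, which proves the claim. It follows that $|f(z)-f(z^0+z_1e_1)|\le Cs^2\alpha$.

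In both cases $f$ is within $\alpha'=Cs^2\alpha$ of a sum $a_0+\sum_ia_i(z_i)$ of nonnegative terms. Define
$$g(z)=[\rho](z)\Big((a_0-\alpha')_++\sum_i\sum_{v\in\{0,1\}}(a_i(v)-\alpha')_+1\{z_i=v\}\Big).$$
Then $g\le f$ on $X$, and $g\ge f-(s+2)\alpha'$ at the points of $V$ that agree with $\rho$. Summing over outcomes proves the lemma. ∎

For short windows we need an approximation on the whole cube.

**Lemma A.6.** If $I$ is short and $G$ is as above, there is a polynomial $\hat G$ of degree at most $k+3$ with
$$\max_{\{0,1\}^S}\|GK_I-\hat G\|_1\le Cs^4\langle G,b\rangle .$$

*Proof.* Again take a single $\rho$ and a single starting state. For a set $W$ of free coordinates, let $P_W$ be the law of the reads under $\phi+z^0+\mathbf 1_W$. At every time, $dP_W/dP_\emptyset=\prod_{i\in W}\lambda_i$, where $\lambda_i$ is the likelihood ratio of coordinate $i$.

Put $\zeta_i=\min\{1,\max|\ln\lambda_i|\}$, with the maximum over time, and $\psi=\sum_{i<j}\zeta_i^2\zeta_j^2$. Under every $P_W$ we have $\ln\lambda_i=\Xi_i\pm n_i/2$, so $\zeta_i\le Z_i$. Hence
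$$\beta:=\sum_{|W|\le2}\mathbb E_W\psi\le\langle G,b\rangle .$$

Let $\mathcal B$ be the event that two of the $\zeta_i$ exceed $1/s$, so that $1_{\mathcal B}\le s^4\psi$. A read changes only one $\lambda_i$. When $\mathcal B$ first occurs, all but two of the $\lambda_i$ are therefore at most $e^{1/s}$. By optional stopping, for every $W$,
$$P_W(\mathcal B)\le e\sum_{|W'|\le2}P_{W'}(\mathcal B)\le es^4\beta .$$

At a vertex $z$ that agrees with $\rho$, the probability of avoiding $\mathcal B$ and ending in $m'$ is
$$\mathbb E_\emptyset\Big[1_{\mathcal B^c}1_{m'}\prod_i\big(1+z_i(\lambda_i-1)\big)\Big].$$
Define $\hat G$ by keeping the terms of degree at most $3$ and multiplying by $[\rho]$. We have $|\lambda_i-1|\le\max\{1,\lambda_i\}\zeta_i$. On $\mathcal B^c$ the discarded terms therefore total at most
$$\prod_i\max\{1,\lambda_i\}\cdot\prod_i(1+\zeta_i)\cdot\Big(\sum_{i<j}\zeta_i\zeta_j\Big)^2\le e\Big(1+\sum_i\lambda_i\Big)\cdot2e\cdot s^2\psi .$$
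This has $P_\emptyset$-expectation at most $2e^2s^2\beta$. ∎

#### Step 4: from the prior to the planted instance

Draw $S$ uniformly from $\mathcal H$. Independently, draw $\phi$ with i.i.d. $\mathrm{Exp}(1)$ coordinates. The *null* parameter is $\sigma\phi$, and the *planted* parameter is $\sigma(\phi+\mathbf 1_S)$.

**Lemma A.7.** There is $n^*$ with $e^{-C\sqrt{\ln d\ln\ln d}}\,d^2/h\le n^*\le d^2/h$ for which the following holds. Suppose $\sigma^2s\le1$, and let $m$ be the state after an initial window of weight at most $n^*$. For any sets of states $\mathcal E_S$,
$$\Pr\nolimits_{\rm planted}(m\in\mathcal E_S)\le\tfrac1{10}+e^2s^2\Pr\nolimits_{\rm null}(m\in\mathcal E_S).$$

*Proof.* Let $B=D^L$ for integers $D,L$ chosen below, and set $n^*=Bh/2$. Split the run into $B$ short windows, some possibly empty. Let $K_t$ be the kernel of window $t$, and let $F_t(z)$ be the law of the state after it under $\phi+z$.

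*Construction.* For $t\in[B]$, obtain $\mathrm{pa}(t)$ by setting the lowest nonzero base-$D$ digit of $t$ to zero. Every $t$ reaches $0$ in at most $L$ such steps. Also $\mathrm{pa}(B)=0$, and
$$\sum_t(t-\mathrm{pa}(t))\le(L+1)DB.\tag{2}$$

Let $G_0=F_0$. Obtain $G_t$ from $G_{\mathrm{pa}(t)}$ by Lemma A.5, applied to the window $(\mathrm{pa}(t),t]$ with $n=(t-\mathrm{pa}(t))h$. Let $\alpha_t$ be its error bound. By induction, $G_t$ has degree at most $2L$ and
$$G_t\le F_t\quad\text{on }X.\tag{3}$$

*Errors on $V$.* The chain $t-1,\mathrm{pa}(t-1),\dots$ reaches $\mathrm{pa}(t)$, and stochastic matrices contract the $\ell_1$ norm. So $\max_V\|G_{t-1}K_t-G_t\|_1$ is at most $\alpha_t$ plus the sum of $\alpha_u$ over the members $u>\mathrm{pa}(t)$ of the chain. If the lowest nonzero digit of $u$ is in position $i$, then $u$ is such a member only for $t=u+D^i$. Therefore
$$\sum_t\max_V\|G_{t-1}K_t-G_t\|_1\le2\sum_t\alpha_t .$$

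*Errors at $\mathbf 1$.* Let $\hat G_t$ approximate $G_{t-1}K_t$ as in Lemma A.6, with error bound $\beta_t$. The polynomial $\hat G_t-G_t$ has degree at most $R$. Its coefficient on a set $W$ is a signed sum of $2^{|W|}$ of its values on $V$. So its norm at $\mathbf 1$ is at most $(2s+1)^R$ times its maximum on $V$. Telescoping over time gives
$$\|F_B(\mathbf 1)-G_B(\mathbf 1)\|_1\le\sum_t\|(G_{t-1}K_t-G_t)(\mathbf 1)\|_1\le s^{O(L)}\sum_t(\alpha_t+\beta_t).\tag{4}$$

*Averaging.* By (3), replacing each $G$ by the corresponding $F$ only increases $\alpha_t$ and $\beta_t$. For fixed $S$, the integrands then depend on $(\phi,z)$ only through $\phi+z$. For $z\in X$, the density of $\phi+z$ is at most $e^R$ times that of $\phi$. After taking the expectation over $\phi$, we may thus set $z=0$ at the cost of a factor $e^R\nu(X)$.

At $z=0$ the law of the state does not depend on $S$, so Lemma A.4 bounds the average over $S$. With (2), the right side of (4) is bounded by a quantity of expectation at most
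$$s^{O(L)}\,DB\,\gamma h^2/N\le s^{C_0L}D^{L+1}h^2/d^2$$
for a constant $C_0$. Take $L=\lceil\sqrt{\ln d/\ln\ln d}\rceil$, and let $D$ be the largest integer that makes this at most $1/10$. Then $d^{\delta/(L+1)}\le D\le d^{2/L}$, and $n^*=D^Lh/2$ has the stated size.

Finally, $G_B$ has degree $2$, so
$$G_B(\mathbf 1)\le\sum_{|W|\le2}G_B(\mathbf 1_W)\le\sum_{|W|\le2}F_B(\mathbf 1_W).$$
There are at most $s^2$ terms. After averaging over $\phi$, each is at most $e^2$ times the null law. ∎

#### Step 5: conclusion

Take the constant in $s$ large. With probability $1-O(1/d)$, we have $\sum_i(\phi_i+1)^2\le10d$ and $|\sum_{i\in S'}\phi_i-s|\le s/8$ for all $S'\in\mathcal H$.

Put $\epsilon=\sigma\sqrt s$, and suppose $\epsilon\le1/d$. On this event both parameters have norm at most $1$. The planted arm has mean at least $7\epsilon/4$. Every other arm, and every arm under the null, has mean at most $5\epsilon/4$.

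For Theorem 5.2, take $\epsilon=\sqrt{n^*/T}\le1/d$. Apply Lemma A.7 to the first $t-1$ rounds, with $\mathcal E_S$ the set of states that pull $x_S$ in round $t$. Its null probability is $1/N$, so its planted probability is at most $1/5$. Conditioning the prior on the event above gives regret at least $T\epsilon/4=\sqrt{n^*T}/4$. Since $d^2/h\ge\frac12\min\{N,d^2/M\}$, Part 2 follows.

For Corollary 5.3, take the majority of $O(\ln d)$ runs of a test that uses $T$ pulls. This adds $O(\ln\ln d)$ bits and reduces the error to $1/d$. Let every $\mathcal E_S$ be the set of accepting states. Its planted probability is $1-O(1/d)$ and its null probability is $O(1/d)$. Lemma A.7 then forces $CT\epsilon^2\ln d>n^*$. ∎

### A.5 Proof of Theorem 5.4

#### Step 1: the instance

Put $h=\lceil d^{1-\delta}\rceil$, $r=\lceil40a/\delta\rceil$ and $s=\lceil\ln^5d\rceil$.

**Lemma A.8.** There is a family $\mathcal H$ of $N$ sets of size $s$ with the following property. Whenever $1\le|W|\le d^{1-\delta/4}$ and $r\le j\le3r$, fewer than $2|W|/j$ members meet $W$ in at least $j$ points.

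*Proof.* Draw the sets independently and uniformly. Fix $u=|W|$ and $j$, and put $k=\lceil2u/j\rceil$. The failure probability is at most
$$(ed/u)^uN^k(su/d)^{jk}\le\big(N(es^2u/d)^{j/2}\big)^k\le d^{-3}.$$
Sum over $u$ and $j$. ∎

In particular, two members share fewer than $r$ points.

Let $B=2^L\le N/h$, to be chosen below, and set $\sigma^2sT=Bh/2$. Split the horizon into $B$ *blocks* of weight at most $h$. For each dyadic interval $I$ of blocks, draw $g_I\in\mathbb R^d$ with i.i.d. Laplace coordinates of scale $\tau=20r(L+1)$. Under the law $P_W$, the parameter in block $t$ is
$$\sigma\Big(\mathbf 1_W+\sum_{I\ni t}g_I\Big).$$
The hard instance is $P_S$, with $S$ uniform in $\mathcal H$. Below, $\mathbb E$ and $\Pr$ refer to $P_\emptyset$ together with an independent uniform $S$.

Let $\Omega_t$ consist of the state after block $t$ and all $g_I$ with $I\not\subset[1,t]$. The interval $[1,t]$ is a disjoint union of at most $L+1$ maximal dyadic intervals. Up to block $t$, planting $W$ is the same as adding $\mathbf 1_W$ to their vectors $g_I$.

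The likelihood ratio of this shift is $\prod_{i\in W}(1+Y_i)$. The $Y_i$ are independent and centered, satisfy $|Y_i|\le1/(10r)$, and are independent of the vectors in $\Omega_t$. Put $Y_W=\prod_{i\in W}Y_i$ and $c_W=\mathbb E[Y_W\mid\Omega_t]$. The likelihood ratio of $\Omega_t$ under $P_S$, and its truncation, are
$$\Lambda_t=\sum_{W\subset S}c_W,\qquad\Pi_t=\sum_{W\subset S,\ |W|\le3r}c_W .$$
Both have mean $1$.

#### Step 2: what the state knows

**Lemma A.9.** Both $\mathbb E\sum_{W\subset S,\ r\le|W|\le3r}c_W^2$ and $\Pr(|\Pi_t-1|>1/2)$ are $\widetilde O(h/N)$.

*Proof.* Condition on the vectors in $\Omega_t$. States of probability below $2^{-h}/N$ have total probability at most $1/N$. Since $|c_W|\le1$, we may ignore them. Fix any other state. Its probability is at least $e^{-p}$ for an even integer $p=O(h)$.

*First bound.* Fix $j\in[r,3r]$ and one $j$-subset $W(S)$ of each $S$. Let $f(Y)=\sum_Sa_SY_{W(S)}$ with $\|a\|_2=1$. Let $\tilde Y$ be an independent copy of $Y$. Multilinearity and Jensen's inequality give $\|f(Y)\|_p\le\|f(Y-\tilde Y)\|_p$. Given the magnitudes $|Y_i-\tilde Y_i|\le1$, the signs $\chi_i$ of these differences are independent and uniform.

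No nonempty collection of $k\le p$ of the sets $W(S)$ covers every point an even number of times. Its union would have at most $jk/2$ points, contradicting Lemma A.8. So the products $\prod_{i\in W(S)}\chi_i$ are $p$-wise independent signs, and Khintchine's inequality gives $\|f\|_p\le\sqrt p$.

By Hölder's inequality, the mean of $f$ given the state is at most $e\sqrt p$. Optimizing over $a$ gives $\sum_Sc_{W(S)}^2\le e^2p$. Now sum over the at most $(s+1)^{3r}$ choices of positions inside $S$.

*Second bound.* Call a nonempty $W$ *large* if $|W|\le3r$ and $|c_W|\ge c_0:=(s+1)^{-3r}/4$. Greedily choose large sets $W_1,\dots,W_k$, each not contained in the union of the earlier ones.

The variables $\operatorname{sign}(c_{W_i})Y_{W_i}$ are martingale differences bounded by $1$. Their sum is sub-Gaussian, so its mean given the state is at most $\sqrt{2kp}$. That mean is at least $kc_0$, so $k\le2p/c_0^2$.

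Thus all large sets lie in one set $W^*$ of size $\widetilde O(h)$. By Lemma A.8, all but $\widetilde O(h)$ members of $\mathcal H$ meet $W^*$ in fewer than $r$ points. For these members,
$$|\Pi_t-1|\le\big(1+\tfrac1{10r}\big)^r-1+\tfrac14<\tfrac12 .\qquad∎$$

#### Step 3: what one block learns

Let $\Omega_t^-$ be $\Omega_t$ without the vector $g_{\{t+1\}}$. That vector is independent of the past, so the $c_W$ are functions of $\Omega_t^-$.

Given $\Omega_t^-$, the density of the reads in block $t+1$ factorizes over coordinates. Their likelihood ratio under $P_W$ is therefore $\prod_{i\in W}(1+Y_i')$. The shift can be absorbed into $g_{\{t+1\}}$, so $|Y'_i|\le1/(10r)$ at all times. Each of these likelihood ratios has conditional mean $1$. Hence $\mathbb E[Y'_W\mid\Omega_t^-]=0$ for $W\ne\emptyset$.

Let $\zeta_i$ be the maximum of $|Y'_i|$ during the block. Let $\zeta_S$ be the $r$-th largest $\zeta_i$ with $i\in S$.

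**Lemma A.10.** $\mathbb E\,\zeta_S^r=\widetilde O(h/N)$.

*Proof.* The martingale $1+Y'_i$ is the conditional mean of $e^{\Xi_i-n_i/2}$ given $\Omega_t^-$ and the reads so far. Stop it just before $n_i$ exceeds $y$. By the inequalities of Doob and Jensen, the stopped maximum of $|Y'_i|$ has $L^p$ norm at most $C\sqrt{py}$. For $y\le1/p$ this is the lognormal moment bound, and otherwise it is trivial.

Take $p=C\ln d$ and a union bound over $i$ and $y=2^k/d$. With probability at least $1-1/N$, we get $\zeta_i^2\le C(n_i+1/d)\ln d$ for all $i$.

On this event, at most $\widetilde O(h)/y^2$ coordinates have $\zeta_i\ge y$. For $y\ge d^{-\delta/8}$, Lemma A.8 gives the same bound on the number of $S$ with $\zeta_S\ge y$. Hence
$$\sum_S\zeta_S^r\le Nd^{-\delta r/8}+\widetilde O(h)\int_0^1ry^{r-3}\,dy=\widetilde O(h).\qquad∎$$

#### Step 4: the errors add in squares

Put $\lambda=\prod_{i\in S}(1+Y'_i)$. With $W,W'$ ranging over subsets of $S$, define
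$$\Pi'=\sum_{|W\cup W'|\le3r}c_WY'_{W'},\qquad D=\lambda\Pi_t-\Pi' .$$
The variable $\Omega_{t+1}$ is a function of $\Omega_t^-$ and the new reads. Compute its likelihood ratio under each $P_W$ and compare coefficients. This gives
$$(\Lambda_{t+1},\Pi_{t+1})=\mathbb E[(\lambda\Lambda_t,\Pi')\mid\Omega_{t+1},S].$$
Also $\mathbb E[D\mid\Omega_t^-,S]=0$, and $|\Pi_t|$ and $|\Pi'|$ are $\widetilde O(1)$.

Let $v_t=(\Lambda_t,\Pi_t)\in\mathbb R^2$, which is nonzero because $\Lambda_t>0$. For vectors $u\ne0$ and $w$,
$$\|u+w\|\le\|u\|+\Big\langle\frac u{\|u\|},w\Big\rangle+\min\Big\{2\|w\|,\frac{\|w\|^2}{2\|u\|}\Big\}.$$
Apply this with $u=\lambda v_t$ and $w=(0,-D)$. The direction of $u$ is determined by $(\Omega_t^-,S)$, so the linear term has mean zero. By Jensen's inequality,
$$\mathbb E\|v_{t+1}\|\le\mathbb E\|v_t\|+\mathbb E\min\Big\{2|D|,\frac{D^2}{2\lambda\|v_t\|}\Big\}.\tag{5}$$

Let $\mathcal B$ be the event that $|\Pi_t-1|>1/2$ or $\zeta_S>1/(10s)$. When the second condition first holds during the block, the running value of $\lambda$ is at most $e^{1/5}$. Optional stopping, Markov's inequality and Lemmas A.9 and A.10 give
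$$\mathbb E[(1+\lambda)1_{\mathcal B}]=\widetilde O(h/N).\tag{6}$$
So $\mathcal B$ contributes $\widetilde O(h/N)$ to (5).

Outside $\mathcal B$, we have $\|v_t\|\ge1/2$ and $\sum_{i\in S}|Y'_i|\le1/5$, so $4/5\le\lambda\le2$. Every term $c_WY'_{W'}$ of $D$ has $|W|\le3r$ and $|W\cup W'|>3r$. Hence $|W|\ge r$ or $|W'|\ge2r$. Moreover,
$$\sum_{W'}|Y'_{W'}|\le2,\qquad\sum_{|W'|\ge2r}|Y'_{W'}|\le2s^{2r}\zeta_S^r .$$
It follows that
$$D^2\le\widetilde O(1)\Big(\sum_{r\le|W|\le3r}c_W^2+\zeta_S^r\Big).$$
By Lemmas A.9 and A.10, each block therefore increases $\mathbb E\|v_t\|$ by at most $\widetilde O(h/N)$.

Let $B$ be the largest power of two below $N/(h\ln^{C}d)$, with $C$ large. Since $v_0=(1,1)$, we get $\mathbb E\|v_t\|\le\sqrt2+10^{-3}$ for all $t\le B$. Now $2\|v_t\|^2=(\Lambda_t+\Pi_t)^2+(\Lambda_t-\Pi_t)^2$, so Jensen's inequality gives
$$\sqrt{4+(\mathbb E|\Lambda_t-\Pi_t|)^2}\le\sqrt2\,\mathbb E\|v_t\| .$$
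Thus $\mathbb E|\Lambda_t-\Pi_t|\le1/10$.

#### Step 5: conclusion

Fix a round in block $t+1$, and let $x$ be the arm pulled in it. Under $P_S$, averaged over $S$, the probability that $x=x_S$ is
$$\mathbb E[\Lambda_t\lambda1\{x=x_S\}]\le\mathbb E|\Lambda_t-\Pi_t|+\mathbb E[|\Pi_t|\lambda1_{\mathcal B}]+3\Pr(x=x_S).$$
By (6), this is at most $1/10+\widetilde O(h/N)+3/N\le1/5$.

By Bernstein's inequality, with probability $1-o(1)$ all entries of all $g_I$ are $O(\ln^2d)$, and
$$\Big|\sum_{i\in S'}\sum_{I\ni t}g_{I,i}\Big|\le C\sqrt s\ln^2d\le s/8\qquad\text{for all }S'\in\mathcal H\text{ and all }t .$$
Put $\epsilon=\sigma\sqrt s=\sqrt{Bh/2T}$. On this event the parameters have norm at most $1$, because $T\ge Nd^2$. The drift is at most $\epsilon/4\le\sqrt{N/T}$. In every round, $x_S$ beats every other arm by at least $\epsilon/2$.

Conditioning the prior on this event gives regret at least $T\epsilon/4\ge\sqrt{NT}/(\ln d)^C$. ∎
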